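# A Short Proof for Scheduling with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bampis, Dogeas, Kononov, Lucarelli and Pascual bounded the competitive ratio of Preferential Round Robin for minimizing the sum of completion times with predicted processing times. We give a short, self-contained proof of their bounds. For $n$ preemptive jobs of length at least 1, total prediction error $\eta$ and parameter $\lambda\in(0,1)$, we show that the ratio on a single machine with release dates is at most $\min\{\frac1\lambda(1+\frac{2\eta}{n}),\,1+\frac{2}{1-\lambda}\}$. The proof rests on one potential function and needs neither schedule transformations, nor duality, nor monotonicity. The last point matters, since we show that a monotonicity lemma of the original argument is false. For $m$ identical machines with all jobs released at time 0, a second short argument gives $\min\{\frac1\lambda(1+\frac{2\eta}{n}),\,\frac{2}{1-\lambda}\}$, which removes a factor $m$ from the original error term.

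## 1 Introduction

A scheduler rarely knows how long a job will take, but it often has an estimate. An algorithm that uses such estimates should be *consistent*, that is, close to optimal when they are right. It should also be *robust*, that is, competitive however wrong they are. *Preferential Round Robin* (PRR), introduced by [Purohit *et al.*, 2018], pursues both goals by splitting the machine: a fraction $\lambda$ follows the predictions and the rest is shared equally among the jobs. [Bampis *et al.*, 2022] extended this algorithm to release dates and to multiple machines. Release dates are the harder case, because one wrong prediction can change which jobs preempt each other later on. We show that the analysis does not have to follow these changes.

**Problem formulation and Contributions.** There are $n$ preemptive jobs, and the objective is the sum of their completion times. The length $x_j\geqslant1$ of job $j$ is unknown until the job completes, but a prediction $y_j$ is given at its release. Let $\eta=\sum_j|x_j-y_j|$. The main theorem of [Bampis *et al.*, 2022], their Theorem 7, states that on a single machine with release dates PRR has competitive ratio at most
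$$\min\Big\{\frac1\lambda\Big(1+\frac{2\eta}{n}\Big),\ \frac4{1-\lambda}\Big\}.$$
Their argument has three parts.

1. The rule *Shortest Remaining Predicted Processing Time First* (SRPPT) is analyzed by transforming an optimal schedule in two steps. The second step is an iteration with three cases, and it relies on the optimality of *Shortest Remaining Processing Time First* (SRPT).
2. Round Robin is analyzed by dual fitting.
3. The two algorithms are combined by a lemma that requires both to be monotonic.

In Section 3 we analyze PRR directly. The key statement is Lemma 1: *if some schedule completes $k$ jobs by time $T$, then PRR completes $k$ jobs by time $(T+\eta)/\lambda$.* Summing over $k$ gives the first term of the minimum. A standard count of delays gives the second, with $1+\frac2{1-\lambda}$ in place of $\frac4{1-\lambda}$. We use no scheduling result as a black box. Even the optimality of SRPT is a consequence, being the case $\lambda=1$, $\eta=0$.

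The direct analysis also closes a gap. A three-job example shows that SRPPT is not monotonic, contrary to Lemma 6 of [Bampis *et al.*, 2022].

In Section 4 we treat $m$ identical machines without release dates. We prove their Theorems 8 and 10, with the error term $\frac{2m\eta}{n}$ reduced to $\frac{2\eta}{n}$.

**Related Work.** The optimality of SRPT is due to [Schrage, 1968], with another proof in [Smith, 1978]. Tracking sums of sorted remaining processing times is a standard idea in this area. The closest version we know is in [Gupta *et al.*, 2026], who credit it to earlier work on flow time, including [Azar *et al.*, 2021]. They fix a target time and compare the *largest* jobs of the algorithm with the jobs that the optimum leaves *unfinished*. Our potential is a mirror image: it compares the *smallest* predicted remainders with the jobs that the optimum *finishes*. SRPPT has also been studied in queueing models [Mitzenmacher, 2020; Scully *et al.*, 2021]. We take the term *late*, for a job that outlasts its prediction, from [Dell'Amico *et al.*, 2014].

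Without release dates, [Motwani *et al.*, 1994] showed that Round Robin is 2-competitive, also on identical machines. With release dates, [Moseley and Vardi, 2022] proved a ratio of 4 on one machine. [Lindermayr and Megow, 2022] obtained 3 by paying for the release dates separately, and a similar step appears in [Blue *et al.*, 2026]. Our Lemma 3 applies this step and the pairwise delays of Motwani et al. to PRR, and we claim no new idea there.

[Lindermayr and Megow, 2022] also give a time-sharing algorithm for weighted jobs with release dates on identical machines. Its analysis uses monotonicity, and its consistency is $2/\lambda$ in our notation, so it does not yield the theorem above. On one machine without release dates, the optimal deterministic trade-off between consistency and robustness is now known [Benomar and Perchet, 2026]. For the $1/\lambda$-consistent bound with release dates, the only earlier argument we know is that of [Bampis *et al.*, 2022].

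## 2 Notations and Preliminaries

Job $j$ has a release date $r_j\geqslant0$, an actual processing time $x_j\geqslant1$ and a predicted processing time $y_j$, which may be any real number. We split the total error as $\eta=\eta^{\mathcal V}+\eta^{\mathcal U}$, where
$$\eta^{\mathcal V}=\sum_j (y_j-x_j)^+,\qquad \eta^{\mathcal U}=\sum_j (x_j-y_j)^+,\qquad u^+=\max\{u,0\}.$$
These are the errors of the overestimated and of the underestimated jobs.

As is usual for Round Robin, we describe schedules by processing rates. On $m$ machines, each released job has a rate in $[0,1]$, and the rates sum to at most $m$. Job $j$ completes once it has received $x_j$ units of work.

We write $C_j$ for the completion time of $j$ under the algorithm and $C_j^*$ for its completion time in a fixed optimal schedule. Let $\mathrm{ALG}=\sum_jC_j$ and $\mathrm{OPT}=\sum_jC^*_j$. Job $j$ is *active* during $[r_j,C_j)$. Its *remaining predicted processing time* $y_j(t)$ is $y_j$ minus the work that the algorithm has done on it by time $t$.

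## 3 Single Machine

In this section, jobs are numbered so that $C_1^*\leqslant\dots\leqslant C_n^*$. Jobs $1,\dots,j$ are then all processed by time $C_j^*$, so
$$C_j^*\geqslant x_1+\dots+x_j. \tag{1}$$

### 3.1 A Consistent Algorithm

**Algorithm.** Let $\lambda\in(0,1]$. At every release and every completion, PRR selects as *leader* an active job with the smallest $y_j(t)$, breaking ties arbitrarily. The leader receives rate $\lambda$. The remaining rate $1-\lambda$, the *Round Robin share*, is divided equally among all active jobs, the leader included. The leader is processed fastest, so its value $y_j(t)$ stays smallest until the next selection. For $\lambda=1$ the algorithm is SRPPT.

**Lemma 1.** *Let $\lambda\in(0,1]$. If some feasible single-machine schedule completes $k$ jobs by time $T$, then PRR completes $k$ jobs by time $(T+\eta)/\lambda$.*

*Proof.* Let $S$ be a set of $k$ jobs that the feasible schedule completes by time $T$, and let $s(t)$ be the number of jobs of $S$ released by time $t$. Say that PRR is *behind* at time $t$ if it has completed fewer than $s(t)$ jobs, whether from $S$ or not.

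Give each released job the *value* $y_j(t)^+$ while it is active, and the value $0$ once PRR has completed it. Define
$$\Phi(t)=\text{the sum of the $s(t)$ smallest values among all released jobs},$$
with $s=\Phi=0$ before time $0$. Call an active job *late* if its value is $0$. The potential has three properties.

(a) *If PRR is not behind, then $\Phi=0$.* The completed jobs supply $s(t)$ zeros.

(b) *$\Phi$ increases only when a job $j\in S$ is released, and then by at most $y_j^+$.* Indeed, $\Phi(t)$ is the least total value of a set of $s(t)$ released jobs. Values never increase, and a newly released job of $S$ can be added to the previous best set.

(c) *While PRR is behind and the leader is not late, $\Phi$ decreases at rate at least $\lambda$.* At least $s(t)$ jobs are released and fewer are completed, so a leader exists. In order of value, we may list the completed jobs first and the leader next. The leader is therefore among the first $s(t)$, and its value falls at rate at least $\lambda$.

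A late job $j$ has at most $(x_j-y_j)^+$ work left, and a leader runs at rate at least $\lambda$. Hence the leader is late for a total time of at most $\eta^{\mathcal U}/\lambda$.

Let $C$ be the time of the $k$-th completion under PRR. We may assume $C>T$, so that PRR is behind throughout $[T,C)$. Let $t_0\in[0,T]$ be the earliest time such that PRR is behind throughout $[t_0,C)$, and let $S'=\{j\in S: r_j\geqslant t_0\}$.

By (a), $\Phi=0$ just before $t_0$. As $\Phi$ is never negative, its total decrease from then until $C$ is at most its total increase. By (c) and (b),
$$\lambda(C-t_0)-\eta^{\mathcal U}\ \leqslant\ \sum_{j\in S'}y_j^+\ \leqslant\ \sum_{j\in S'}x_j+\eta^{\mathcal V}\ \leqslant\ T-t_0+\eta^{\mathcal V}.$$
The last inequality holds because the feasible schedule processes all of $S'$ within $[t_0,T]$. Thus $\lambda C\leqslant T+\eta-(1-\lambda)t_0\leqslant T+\eta$. ∎

**Theorem 2.** *On a single machine with release dates and all $x_j\geqslant1$, PRR with $\lambda\in(0,1]$ satisfies*
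$$\mathrm{ALG}\leqslant\frac{\mathrm{OPT}+n\eta}{\lambda}\leqslant\frac1\lambda\Big(1+\frac{2\eta}n\Big)\mathrm{OPT}.$$
*In particular, SRPPT is $(1+\frac{2\eta}{n})$-competitive.*

*Proof.* By Lemma 1, the $k$-th completion under PRR occurs by time $(C_k^*+\eta)/\lambda$. Summing over $k$ gives the first inequality. By (1), $C_k^*\geqslant k$, so $\mathrm{OPT}\geqslant n^2/2$, which gives the second. ∎

**Example.** Write jobs as triples $(r_j,x_j,y_j)$ and take
$$1=(0,2,2),\qquad 2=(0,20,10),\qquad 3=(5,2,8).$$
Here $\eta=16$. Let $\lambda=1$, $S=\{1,3\}$ and $T=7$. The algorithm completes job 1 at time 2 and falls behind again at $t_0=5$. The values are then $0,7,8$, so $\Phi$ jumps to $7\leqslant y_3$ and job 2 remains the leader. The potential reaches $0$ at time 12, after which job 2 is late for 10 time units. The second completion occurs at time $22\leqslant T+\eta=23$.

### 3.2 A Preferential Algorithm

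**Lemma 3.** *On a single machine with release dates, PRR with $\lambda\in(0,1)$ satisfies $\mathrm{ALG}\leqslant(1+\frac2{1-\lambda})\mathrm{OPT}$.*

*Proof.* While job $j$ is active, the Round Robin share performs $(1-\lambda)(C_j-r_j)$ units of work. No job receives more of this work than $j$ does, so job $i$ receives at most $\min\{x_i,x_j\}$ of it. Summing over $i$ and $j$ and using (1),
$$(1-\lambda)\sum_j(C_j-r_j)\leqslant\sum_{i,j}\min\{x_i,x_j\}\leqslant2\sum_j\sum_{i\leqslant j}x_i\leqslant2\,\mathrm{OPT}.$$
The claim follows because $\sum_jr_j\leqslant\mathrm{OPT}$. ∎

Theorem 2 and Lemma 3 together prove the main theorem.

**Theorem 4.** *On a single machine with release dates and all $x_j\geqslant1$, the competitive ratio of PRR with $\lambda\in(0,1)$ is at most*
$$\min\Big\{\frac1\lambda\Big(1+\frac{2\eta}n\Big),\ 1+\frac2{1-\lambda}\Big\}.$$

Since $1+\frac2{1-\lambda}<\frac4{1-\lambda}$, this implies Theorem 7 of [Bampis *et al.*, 2022]. The following remarks compare the two treatments and are not part of the proof.

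**Remark (SRPPT is not monotonic).** An algorithm is *monotonic* if increasing the actual processing times, with all other input fixed, never lowers its cost. In the example above, SRPPT completes jobs at times $2,22,24$, for a cost of $48$. Now increase $x_1$ from 2 to 4. Then $y_2(5)=9>y_3$, so job 3 preempts job 2. The completions occur at times $4,7,26$, for a cost of $37$. So Lemma 6 of [Bampis *et al.*, 2022] fails, and the combination lemma of [Purohit *et al.*, 2018] does not apply to SRPPT as stated. Theorem 4 shows that the guarantee holds nevertheless.

**Remark (bookkeeping).** When SRPPT and Round Robin run simultaneously, one may instead let $y_j(t)$ count only the work done by the SRPPT share $\lambda$. All the proofs above hold unchanged under this convention.

**Remark (the additive term).** PRR uses the whole machine whenever a job is active, so its last completion occurs no later than $C_n^*$. Using this for $k=n$ improves $n\eta$ to $(n-1)\eta$ in Theorem 2. For $\lambda=1$, this is the additive bound that the original transformation gives.

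## 4 Multiple Machines

We now have $m$ identical machines, free migration, and $r_j=0$ for all $j$. The cost of a schedule is then the integral over time of the number of unfinished jobs. In this section, jobs are numbered so that $C_1^*\geqslant\dots\geqslant C_n^*$, and we put $b_k=\lceil k/m\rceil$ for every integer $k$.

We use the rearrangement inequality: when the weights $b_1,\dots,b_n$ are matched to $n$ real numbers, the weighted sum is least if larger numbers receive smaller weights. We also use a classical lower bound [McNaughton, 1959; Conway *et al.*, 1967], whose proof we include.

**Lemma 5.** $\mathrm{OPT}\geqslant\sum_jb_jx_j$.

*Proof.* Consider a time at which the optimal schedule has $a$ unfinished jobs. These are jobs $1,\dots,a$. Their rates $\rho_j\in[0,1]$ sum to at most $m$, so
$$\sum_jb_j\rho_j\leqslant b_a+b_{a-1}+\dots+b_{a-m+1}=a.$$
For the equality, note that the sum is $0$ at $a=0$ and grows by $b_{a+1}-b_{a+1-m}=1$ when $a$ grows by one. Integrating over time proves the lemma. ∎

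### 4.1 A Consistent Algorithm

**Algorithm.** If job $j$ has the $k$-th largest prediction, with ties broken arbitrarily, its *group* is $g_j=b_k$. Every group except possibly the last has $m$ jobs. The jobs of a group are assigned to distinct machines, and each machine lists its jobs by decreasing group. Job $j$ is thus the $g_j$-th from the end of its list.

In PRR($m$), each machine gives rate $\lambda$ to the first unfinished job of its list, if there is one. In addition, when $a$ jobs are unfinished, the Round Robin share gives each of them rate $(1-\lambda)\min\{1,m/a\}$. The resulting rates are at most 1 and sum to at most $m$. For $\lambda=1$ this is the algorithm SPPT($m$) of [Bampis *et al.*, 2022].

**Theorem 6.** *On $m$ identical machines with all $r_j=0$ and $x_j\geqslant1$, PRR($m$) with $\lambda\in(0,1]$ satisfies*
$$\mathrm{ALG}\leqslant\frac{\mathrm{OPT}+n\eta/m}{\lambda}\leqslant\frac1\lambda\Big(1+\frac{2\eta}n\Big)\mathrm{OPT}.$$

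*Proof.* Until $j$ completes, its machine gives rate $\lambda$ to $j$ or to a job listed before it. So $\lambda C_j$ is at most the total length of $j$ and its predecessors. Summing over $j$ gives $\lambda\,\mathrm{ALG}\leqslant\sum_jg_jx_j$.

By rearrangement, $\sum_j(g_j-b_j)y_j\leqslant0$. Also $|g_j-b_j|\leqslant b_n-1\leqslant n/m$. With Lemma 5,
$$\lambda\,\mathrm{ALG}-\mathrm{OPT}\leqslant\sum_j(g_j-b_j)x_j\leqslant\sum_j(g_j-b_j)(x_j-y_j)\leqslant\frac{n\eta}m.$$
Lemma 5 also gives $\mathrm{OPT}\geqslant\sum_j j/m\geqslant n^2/(2m)$, which yields the second inequality. ∎

### 4.2 A Preferential Algorithm

The next lemma extends the Round Robin bound of [Motwani *et al.*, 1994] to PRR($m$). We compare the growth of the cost with the growth of a lower bound built from the work already done. On one machine, this viewpoint is used for instance by [Benomar and Perchet, 2026].

**Lemma 7.** *On $m$ identical machines with all $r_j=0$, PRR($m$) with $\lambda\in(0,1)$ satisfies $\mathrm{ALG}\leqslant\frac2{1-\lambda}\mathrm{OPT}$.*

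*Proof.* Let $w_j\leqslant x_j$ be the work that $j$ receives from the Round Robin share. Let $h_j=b_k$ if $j$ is the $k$-th last job to complete under PRR($m$). All unfinished jobs receive this share at the same rate, so a job that completes later has at least as large a value $w_j$. By rearrangement and Lemma 5,
$$\sum_jh_jw_j\leqslant\sum_jb_jw_j\leqslant\mathrm{OPT}.$$
While $a$ jobs are unfinished, the sum on the left accumulates at rate
$$(1-\lambda)\min\{1,m/a\}\,(b_1+\dots+b_a)\geqslant(1-\lambda)\frac a2,$$
because $b_1+\dots+b_a\geqslant\max\{a,\frac{a^2}{2m}\}$. Integrating over time gives $\sum_jh_jw_j\geqslant\frac{1-\lambda}2\mathrm{ALG}$. ∎

Theorem 6 and Lemma 7 give the following result, which implies Theorem 10 of [Bampis *et al.*, 2022].

**Theorem 8.** *On $m$ identical machines with all $r_j=0$ and $x_j\geqslant1$, the competitive ratio of PRR($m$) with $\lambda\in(0,1)$ is at most*
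$$\min\Big\{\frac1\lambda\Big(1+\frac{2\eta}n\Big),\ \frac2{1-\lambda}\Big\}.$$

## 5 Conclusion

The single-machine analysis becomes short once we ask how many jobs are completed and ignore which ones they are. Overestimates enlarge the jumps of the potential, underestimates pause its descent, and time sharing slows the descent by a factor of at most $1/\lambda$. We have not addressed weighted jobs or release dates on multiple machines. It would be interesting to know whether the same potential can carry the better trade-offs of [Benomar and Perchet, 2026] over to jobs that arrive over time.
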